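# Stability of Deep Greedy Trees and Coverage of Single-Tree Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a single CART regression tree is stable, without bagging and at depths far beyond $\ln n$. Suppose the response has a smooth conditional density and light tails. If $k$ of the $n$ training points are deleted, a test point passes through exactly the same splits as before, except with probability $n^{o(1)}\sqrt{k/n}$. The exponent $1/2$ is optimal. The result holds up to depth $n^{o(1/\ln\ln n)}$ when the features have a density bounded above and below on a cube, and up to depth $\exp(o(\sqrt{\ln n}))$ for arbitrary features. It needs no structural assumption on the regression function. Under an additional nondegeneracy condition, fully grown trees with no depth limit are stable too. As consequences, random forests of deep trees are stable for every number of trees, and the ordinary jackknife interval around one tree has asymptotically exact coverage, conditionally on the training data.

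## 1 Introduction

Wang, Wu and Nettleton [22] proved that the random forest (RF) used in practice is stable, and derived coverage guarantees for its out-of-bag prediction intervals (PIs). Their proof uses one fact about a tree: its output lies between the smallest and largest training responses. The rest comes from bagging [20], and requires the number of trees to grow.

This agrees with the customary view that trees are unstable and averaging repairs them [8]. The usual explanation is that a change in one split is inherited by all the splits below it [14, Section 9.2]. We ask whether a deep greedy tree really is unstable in the sense that matters for predictive inference. With noisy responses, it is not.

### 1.1 Stability of greedy trees

**Theorem 1 (Stability of deep trees, informal).** *Fix a distribution under which $Y$ has all moments and a smooth density given $X\in\mathbb R^d$. Grow a CART tree of depth at most $H$ on $n$ iid points, delete $k$ of them, and grow it again. With probability at least*
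$$1-n^{o(1)}\sqrt{k/n},$$
*a test point meets the same features and thresholds in both trees. This holds if $\ln H=o(\sqrt{\ln n})$. If $X$ has a density bounded above and below on a cube, it holds if $\ln H=o(\ln n/\ln\ln n)$.*

A tree with one split can already change with probability of order $\sqrt{k/n}$. Thus depth costs only a factor $n^{o(1)}$, and as many as $n^{0.99}$ points can be removed without altering the path of a typical test point.

Depth is the main difficulty. The data in a node have been used to choose all its ancestors, so they cannot be treated as a fresh sample. An argument that loses a constant factor per level becomes vacuous at depth of order $\ln n$. We analyze the whole path at once, and lose a factor only about $\log_2H$ times.

**Theorem 2 (Fully grown trees, informal).** *Suppose also that the features are continuous and that every box of positive probability has a split with positive population gain. Then, with no depth limit, deleting one point leaves the test prediction exactly unchanged with probability tending to one. Under a quantitative form of the condition, the exceptional probability is at most $n^{-1/2+o(1)}$.*

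### 1.2 Single-tree prediction intervals

The jackknife PI has no coverage guarantee for general algorithms [3]. Its known guarantees take stability as a hypothesis [1, 3, 21], and we can now verify that hypothesis for trees.

**Theorem 3 (Coverage, informal).** *In the setting of Theorem 1, the training-conditional coverage of the uninflated jackknife PI differs from $1-\alpha$ by at most $n^{-1/4+o(1)}$ in expectation. In the setting of Theorem 2, the difference tends to zero.*

In summary, this paper

- bounds the probability of a near-tie anywhere along a long greedy path;
- deduces stability of deep trees with the optimal exponent, and stability of forests of any size;
- extends stability to fully grown trees under a condition on the signal; and
- justifies jackknife and cross-validation PIs for a single tree.

## 2 Concepts of stability and smoothness

Let $D=\{(X_i,Y_i):i\in[n]\}$ and $(X,Y)$ be iid, and put $Z_{(n)}=\max_i|Y_i|$. For $S\subset[n]$, let $\hat f$ and $\hat f^{-S}$ be trained with and without the points in $S$, using the same random seed.

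**Definition 1 (Stability).** An algorithm is $(\varepsilon,\nu)$-stable at $(n,k)$ if
$$\mathbb P\big(|\hat f(X)-\hat f^{-S}(X)|>\varepsilon\big)\le\nu\qquad\text{whenever }|S|=k.$$

The case $k=1$ is the notion used in [3, 22], and larger deletions are studied in [16]. General stability theorems for ensembles [4, 16, 20] treat the base learner as a black box and give no guarantee for one tree.

Less is known about trees themselves. Bühlmann and Yu [10] analyze the fluctuations of a single split. Arsov et al. [2] state a stability bound for decision trees, but their argument charges only the leaf containing the deleted point, and so presupposes that the other splits do not move. Hara and Yoshida [13] obtain low average sensitivity by designing a different tree algorithm. We leave the algorithm unchanged and use the noise in the response.

**Definition 2 (Smooth densities).** A positive density $f$ on a Euclidean space is $\sigma$-smooth if $\ln f(y)+|y|^2/(2\sigma^2)$ is convex.

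Our standing assumption is that **the conditional density of $Y$ given $X=x$ is $\sigma$-smooth for every $x$**. Gaussian, logistic and Student noise satisfy it, also with heteroscedastic scales bounded away from zero. So does any response with an independent additive $N(0,\sigma^2)$ component, because mixtures of log-convex functions are log-convex.

## 3 Stability of greedy trees

### 3.1 Basics of greedy trees

We use the CART regression rule [9], with feature sampling allowed. A *row* is one entry of the training set, and a *box* is a product of intervals. Each node has an address, which is a word in {left, right}. A seed $\xi$, independent of the data, assigns a nonempty set of *offered* features to every address. Ordinary CART offers all $d$ features.

A node is a leaf if it has at most $n_0$ rows, has depth $H$, or has no offered feature that varies on its rows. Otherwise we choose the offered feature and midpoint threshold that minimize the residual sum of squares. Ties go to the smallest feature index and then the smallest threshold. The tree $\mathsf T$ predicts the leaf mean.

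We regard $n_0\ge1$ as fixed. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $n_0$, and they may change between occurrences.

Let $A\subset[n]$ be the rows of a node and $G$ either side of an available cut. The *contrast* of $G$ is the unit vector
$$u=\sqrt{\frac{|G|\,|A\setminus G|}{|A|}}\left(\frac{\mathbf 1_G}{|G|}-\frac{\mathbf 1_{A\setminus G}}{|A\setminus G|}\right)\in\mathbb R^n.$$
With $\mathbf Y=(Y_1,\dots,Y_n)$, the cut reduces the residual sum of squares by $\langle u,\mathbf Y\rangle^2$; see, for example, [15]. The contrasts at a node are closed under negation, so the tree selects the *winner* $u$ that maximizes $\langle u,\mathbf Y\rangle$.

The *margin* of the node is
$$\min_{u'\ne u}\frac{\langle u-u',\mathbf Y\rangle}{|u-u'|}.$$
It is the Euclidean distance that $\mathbf Y$ must move to produce a tie. Let $\mu(i)$ be the smallest margin among the internal nodes containing row $i$, with $\mu(i)=\infty$ if there are none.

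### 3.2 Margins along a path

In this subsection the features and the seed are fixed. A *move* at a node is a pair $(u,G)$, where $u$ is any contrast there and $G$ is one of its two sides. It leads to the child with rows $G$, whose address is determined by the tie rule. A *route* is a sequence of fewer than $H$ moves from the root. Routes need not be greedy, and do not depend on $\mathbf Y$.

Let $V_G$ be the space of vectors supported on $G$ whose entries sum to zero. All contrasts at or below the child $G$ lie in $V_G$.

**Definition 3 (Memory).** The design has memory $\kappa\in\mathbb N$ if the following holds. Take any $\kappa$ moves $(u_l,G_l)$ on a route, and another contrast $u_l'\neq u_l$ at each of their nodes. Let $G$ be the child reached by the last of these moves. Then some $(u_l-u_l')/|u_l-u_l'|$ has distance at least $1/\kappa$ from $V_G$.

Every design has memory $H$, since no route has $H$ moves. Lemma 4 will show that nearly independent features have memory of order $d\ln n$, whatever the depth.

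**Theorem 4 (Margin of a random path).** *Let $n\ge3$ and $1\le H<\infty$, and suppose the design has memory $\kappa$. Let $E\subset\mathbb R^n$ be a subspace that contains the indicator of the rows in each box, and let $\mathbf Y$ have a $\sigma$-smooth density on $E$. If $I$ is uniform on $[n]$ and independent of $\mathbf Y$, then for every $\delta>0$,*
$$\mathbb P\big(\mu(I)\le\sigma\delta\big)\le(2\kappa d\ln n)^{C\ln(2H)}\,\delta+2n^{-2}.$$

For a single tree $E=\mathbb R^n$. The subspace accommodates the repeated rows of a bootstrap sample.

All proofs are in the Appendix. The proof of Theorem 4 has three steps.

1. We reveal a slightly perturbed copy of $\mathbf Y$. At each node, this leaves a short list of possible winners.
2. We count the routes consistent with these lists. Routes can branch substantially only at near-ties involving information that the route then discards. Such comparisons are linearly independent of all later ones, so their probability bounds multiply.
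3. The number of near-ties cannot halve more than about $\log_2H$ times as the tolerance decreases. At a scale where it does not halve, the product of probabilities outweighs the number of routes.

The general strategy comes from smoothed analysis. Winner gaps are studied in [5], witnesses with triangular linear structure in [18], and the balance between counting and rank in [12].

### 3.3 Depth-limited trees and forests

Let $P$ be the law of $X$. Let $b\in[1,\infty]$ be such that $b^{-1}\Pi\le P\le b\Pi$ for some product probability measure $\Pi$. The value $b=\infty$ imposes no condition, while independent features allow $b=1$. Define
$$K=\big(2\min\{H,b\}\,d\ln n\big)^{C\ln(2H)}.\tag{1}$$

**Theorem 5 (Stability of deep trees).** *Let $n\ge3$, $1\le|S|=k\le n/2$ and $z\ge\sigma$. Put*
$$\varepsilon=2z\sqrt{k/n},\qquad \nu=K\,\frac z\sigma\sqrt{k/n}+\mathbb P(Z_{(n)}>z).\tag{2}$$
*With probability at least $1-\nu$, the point $X$ meets the same sequence of features and thresholds in $\mathsf T$ and $\mathsf T^{-S}$, and $|\mathsf T(X)-\mathsf T^{-S}(X)|\le\varepsilon$.*

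For fixed $d$ and finite $b$, we have $K=(2H)^{O(\ln\ln n)}$. If $Y$ has all moments, some $z=n^{o(1)}$ makes the last term of (2) at most $1/n$. This and (1) give Theorem 1.

The square root in (2) matches the noise sensitivity of a single linear threshold [19], and cannot be improved.

**Theorem 6 (Lower bound).** *Let $X$ be uniform on $\{0,1\}^2$, and let $Y$ be the sum of its coordinates plus independent $N(0,1)$ noise. Take $H=1$ with both features offered. For all large $n$ and $1\le|S|=k\le n/2$,*
$$\mathbb P\big(|\mathsf T(X)-\mathsf T^{-S}(X)|>1/2\big)\ge c\sqrt{k/n}.$$

In this example with $k=1$, the bound of [22] for the infinite forest is $O(\ln n/n)$. Bagging therefore improves the rate of stability, although it is not needed for stability to hold.

**Corollary 1 (Forests of any size).** *Let $\mathsf{RF}_B$ average $B$ trees of depth at most $H$, each grown on an ordinary bootstrap sample. Let $n\ge6$, with $k$ and $z$ as in Theorem 5. The forests trained with and without $S$ can be coupled so that, for all $B\ge1$ and $t>0$,*
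$$\mathbb P\big(|\mathsf{RF}_B(X)-\mathsf{RF}_B^{-S}(X)|>t\big)\le K\frac{z^2}{\sigma t}\sqrt{k/n}+\mathbb P(Z_{(n)}>z).$$

The black-box bounds in [16, 20, 22] contain a Monte Carlo term of order $B^{-1/2}$. Corollary 1 has none.

**Remark 1.** Any response with $|Y|\le1$, including a binary label, can be made smooth by adding independent $N(0,\sigma^2)$ noise to the training responses. For $\sigma\le1$, Theorem 5 then gives $\nu\le K\sigma^{-1}\sqrt{k/n}$. In the depth range of Theorem 1, noise of size $n^{-0.49}$ thus makes a tree stable under one deletion, for every distribution with bounded response.

### 3.4 Fully grown trees

Now let $H=\infty$, and write $\mathsf T_\infty$ for the tree. Let $N_H(X)$ be the number of training points in the leaf containing $X$ when this tree is truncated at depth $H$. For every finite $H$, Theorem 5 implies
$$\mathbb P\big(\mathsf T_\infty(X)\ne\mathsf T_\infty^{-S}(X)\big)\le\nu+\mathbb E\min\{1,\,kN_H(X)/n\}.\tag{3}$$
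It is therefore enough that nodes become small within the permitted depth.

Write $m(x)=\mathbb E[Y\mid X=x]$. For a box $Q$ with $P(Q)>0$, its population gain is
$$\Delta(Q)=\sup\frac{P(Q')P(Q'')}{P(Q)^2}\big(\mathbb E[Y\mid X\in Q']-\mathbb E[Y\mid X\in Q'']\big)^2,$$
where the supremum is over splits of $Q$ along one feature. Let $\operatorname{osc}(Q)$ be the oscillation of $m$ on $Q\cap\mathcal X$, for a fixed set $\mathcal X$ with $P(\mathcal X)=1$.

**Theorem 7 (Stability of fully grown trees).** *Fix a distribution whose features have continuous marginals. Let the offered sets be independent uniform subsets of $[d]$ of any fixed size, and let $|S|=k$.*

*(a) Suppose $\mathbb E|Y|^p<\infty$ for some $p>2$, and $\Delta(Q)>0$ whenever $P(Q)>0$. Then $\mathbb P(\mathsf T_\infty(X)\ne\mathsf T_\infty^{-S}(X))\to0$ for each fixed $k$.*

*(b) Suppose $m$ is bounded, $Y-m(X)$ is uniformly sub-Gaussian given $X$, and for some $a_0>0$,*
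$$\Delta(Q)\ge a_0\max\{\operatorname{osc}(Q)^2,P(Q)\}\qquad\text{whenever }P(Q)>0.\tag{4}$$
*Then $\mathbb P(\mathsf T_\infty(X)\ne\mathsf T_\infty^{-S}(X))\le k\,n^{-1/2+o(1)}$.*

Condition (4) is a stronger relative of the sufficient impurity decrease condition of [11].

**Example 1.** Let $X$ be uniform on $[0,1]^d$. The gain condition in (a) holds for any additive $m$ with one component that is not almost everywhere constant on any interval. Condition (4) holds if $m$ is $C^1$ on the cube, at least two partial derivatives never vanish, and each remaining one either never vanishes or is identically zero. To see this, let $\ell$ be the longest side of $Q$ among the relevant features. Halving that side gives $\Delta(Q)\ge c\ell^2$, while $\operatorname{osc}(Q)\le C\ell$ and $P(Q)\le\ell^2$, with constants depending on $m$.

### 3.5 Scope and limitations of the theory

The factor $K$ is large at realistic sample sizes, so the bounds identify rates and do not give usable numerical certificates. They concern the path of a typical test point, and other parts of the tree may change. They also leave room for two independent samples to produce very different trees. Pruning and constraints on child sizes are not covered.

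We do not prove stability of fully grown trees for every distribution. In a region without signal, CART favors cuts near the boundary [9], and many levels may pass before a node shrinks. For fixed $d$, finite $b$ and light tails, (3) reduces this remaining case to showing that a typical leaf has depth $n^{o(1/\ln\ln n)}$.

## 4 Single-tree prediction intervals

### 4.1 Comparison with related methods

Let $R_i=|Y_i-\mathsf T^{-\{i\}}(X_i)|$. Let $q_\alpha$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest $R_i$, or $\infty$ if this index exceeds $n$. The jackknife PI is $\mathsf T(X)\pm q_\alpha$, and its training-conditional coverage is
$$\operatorname{cov}(\alpha)=\mathbb P\big(|Y-\mathsf T(X)|\le q_\alpha\mid D,\xi\big).$$
The cross-validation PI is defined in the same way, except that the whole fold containing $i$ is removed when computing $R_i$.

| Method | Predictor | Guarantee | Source of stability |
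|---|---|---|---|
| Jackknife+ [3] | $n$ refits | Marginal, $1-2\alpha$ | Not needed |
| Jackknife [1, 3, 21] | One fit | About $1-\alpha$ | Assumed |
| Out-of-bag PI [22] | Forest | Marginal, about $1-\alpha$ | Bagging, $B\to\infty$ |
| This paper | One tree | Conditional, about $1-\alpha$ | Theorems 5 and 7 |

The jackknife+ has no training-conditional guarantee for general algorithms [6]. The passage from stability to conditional coverage below is in the spirit of [1, 16, 21]. The new ingredient is the stability of the tree.

### 4.2 Non-asymptotic coverage guarantee

**Theorem 8 (Conditional coverage).** *Let $n\ge4$ and $1\le k\le n/2$. Suppose the tree is $(\varepsilon,\nu)$-stable at $(n,k)$ and at $(n-1,k-1)$, as it is for finite $H$ with the values in (2). Then the jackknife PI satisfies*
$$\mathbb E\sup_{0<\alpha<1}|\operatorname{cov}(\alpha)-(1-\alpha)|\le\frac3{\sqrt k}+2\Big(\frac\varepsilon\sigma+\nu\Big).$$
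*If $k$ divides $n$, the same bound holds for the cross-validation PI with folds of size $k$.*

### 4.3 Asymptotic coverage guarantee

**Corollary 2.** *In the setting of Theorem 1, the expectation in Theorem 8 is at most $n^{-1/4+o(1)}$ for the jackknife PI. For fully grown trees under the assumptions of Theorem 7(a), it tends to zero.*

For the first claim, take $k=\lfloor\sqrt n\rfloor$. Cross-validation with about $\sqrt n$ equal folds achieves the same rate. For the second, take $\varepsilon=0$ and let first $n$ and then $k$ tend to infinity.

## 5 Conclusion

The stability of random forests does not come only from averaging. With noisy responses, each greedy tree is stable on its own, and near-ties do not compound exponentially along a typical path. This justifies ordinary jackknife and cross-validation intervals for a single tree. It remains open whether the dependence on depth can be made polynomial, and whether the signal condition for fully grown trees can be removed.

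## A Proof of Theorem 4

Rescale so that $\sigma=1$, and put $M=2\kappa d\ln n$. Boxes cut out at most $n^{2d}$ nonempty sets of rows, and each such set has at most $2nd$ contrasts. Define $s\ge1$ by
$$e^{s^2/2}=n^{2d}(2nd)^4,$$
so that $s^2\le Cd\ln n$.

### A.1 Smooth densities

**Lemma 1.** *Let $\mathbf Y$ have a $\rho$-smooth density $f$ on $E$.*

*(a) Its orthogonal projection onto any $q$-dimensional subspace has density at most $(2\pi\rho^2)^{-q/2}$.*

*(b) If $\rho=1$, $v\in E$ and $|v|\le1/(10s)$, then every Borel set $U\subset E$ satisfies*
$$\mathbb P(\mathbf Y\in U)\le\tfrac54\,\mathbb P(\mathbf Y\in U+v)+e^{-s^2/2}.$$

*Proof.* Convexity and the arithmetic–geometric mean inequality give
$$f(y)e^{-|v|^2/(2\rho^2)}\le\tfrac12\big(f(y+v)+f(y-v)\big).$$
Integrating $v$ over the subspace and $y$ over a translate of its orthogonal complement proves (a).

For (b), let $\psi=\nabla\ln f$, which exists almost everywhere. Convexity gives
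$$f(y+v)\ge f(y)\exp\big(\langle v,\psi(y)\rangle-|v|^2/2\big).$$
Replacing $v$ by $\lambda v$ and integrating yields $\mathbb Ee^{\lambda\langle v,\psi(\mathbf Y)\rangle}\le e^{\lambda^2|v|^2/2}$ for all real $\lambda$. Hence $\langle v,\psi(\mathbf Y)\rangle\ge-s|v|$ except with probability $e^{-s^2/2}$. Wherever this holds, $f(y+v)\ge e^{-0.105}f(y)\ge\frac45f(y)$. ∎

### A.2 Few contrasts can win

Call a contrast $u$ *$t$-plausible at $y$* if $\langle u'-u,y\rangle\le t|u'-u|$ for every contrast $u'$ at the same node. Set
$$t_0=\frac1{10s\sqrt{18(1+\ln n)}},\qquad L=2d\lceil s^2\rceil.$$

**Lemma 2.** *With probability at least $1-n^{-2}$, every node on every route has at most $L$ contrasts that are $t_0$-plausible at $\mathbf Y$.*

*Proof.* Fix the rows of a box, say $N$ of them, and sort them by one feature in one direction. Let $u_j$ be the contrast of the first $j$ rows. The indices $j$ and $k$ below range over positions where a cut is possible.

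Put $\omega_j^2=j(N-j)/N$. If $v$ sums to zero on these rows and has partial sums $V(j)$, then $\langle u_j,v\rangle=V(j)/\omega_j$. For $k<j$,
$$\langle u_k,u_j\rangle=\sqrt{\frac{k(N-j)}{j(N-k)}},$$
and therefore
$$\omega_j^2|u_j-u_k|^2\le2\omega_j^2\big(1-\langle u_k,u_j\rangle^2\big)=\frac{2(j-k)(N-j)}{N-k}\le2\min\{j-k,N-j\}.$$

Let $v_k$ be supported on these rows, with $i$-th partial sum equal to $0$ for $i\le k$ and to $-3t_0\sqrt{\min\{i-k,N-i\}}$ for $i>k$. Since $(\sqrt i-\sqrt{i-1})^2\le1/i$, we have
$$|v_k|^2\le18t_0^2(1+\ln n)=(10s)^{-2}.$$
Replace $v_k$ by its projection onto $E$. This preserves its inner products with the contrasts, so
$$\langle u_j,v_k\rangle=0\quad(j\le k),\qquad\langle u_j,v_k\rangle<-2t_0|u_j-u_k|\quad(j>k).\tag{5}$$

Write $g_j=\langle u_j,\mathbf Y\rangle$, and say that $k$ *resists* $j$ if $g_j\le g_k+t_0|u_j-u_k|$. Define three events:

- $\mathcal A_{k,r}$: there are $k_1<\dots<k_r=k$, each of which resists every $j\le k$.
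- $\mathcal R_k$: $k$ resists every $j>k$.
- $\mathcal R_k^-$: $g_j<g_k-t_0|u_j-u_k|$ for every $j>k$.

Clearly $\mathcal R_k^-\subset\mathcal R_k$. By (5), translation by $v_k$ maps $\mathcal A_{k,r}\cap\mathcal R_k$ into $\mathcal A_{k,r}\cap\mathcal R_k^-$. Lemma 1(b) gives
$$\mathbb P(\mathcal A_{k,r}\cap\mathcal R_k)\le\tfrac54\mathbb P(\mathcal A_{k,r}\cap\mathcal R_k^-)+e^{-s^2/2}.\tag{6}$$

The events $\mathcal A_{k,r}\cap\mathcal R_k^-$ are disjoint in $k$, because $\mathcal R_k^-$ says that no later index resists $k$. Let $\beta_r\le1$ be the sum of their probabilities.

Suppose $\mathcal A_{k',r+1}\cap\mathcal R_{k'}^-$ occurs, and let $k=k_r$. Then $\mathcal A_{k,r}$ holds and $\mathcal R_k^-$ fails. Also $\mathcal R_k$ holds, since $k$ resists all $j\le k'$, and for $j>k'$,
$$g_j<g_{k'}-t_0|u_j-u_{k'}|\le g_k+t_0\big(|u_{k'}-u_k|-|u_j-u_{k'}|\big)\le g_k+t_0|u_j-u_k|.$$
Thus (6) gives $\beta_{r+1}\le\beta_r/4+ne^{-s^2/2}$, and so $\beta_r\le4^{1-r}+\frac43ne^{-s^2/2}$.

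If $r$ of the $u_j$ are $t_0$-plausible, some $\mathcal A_{k,r}\cap\mathcal R_k$ occurs. For $r=\lceil s^2\rceil$, (6) bounds the probability of this by $8ne^{-s^2/2}$. A union bound over $n^{2d}$ row sets and $2d$ orders completes the proof. ∎

### A.3 Discarded information

Put $\theta=1/(4L\kappa)$. A move $(u,G)$ *exposes* a contrast $u'\ne u$ at the same node if
$$\operatorname{dist}(u-u',V_G)\ge\theta|u-u'|.$$

**Lemma 3.** *Let $(u,G)$ and $(u',G')$ be distinct moves at a node with rows $A$. If neither exposes the contrast of the other, then $|G\cap G'|\le8\theta^2|A|$.*

*Proof.* If $u=u'$, the two sets are disjoint. Otherwise let $e=(u-u')/|u-u'|$. We have
$$\operatorname{dist}(e,V_G)^2=\sum_{i\notin G}e_i^2+\frac1{|G|}\Big(\sum_{i\in G}e_i\Big)^2<\theta^2,$$
and likewise for $G'$. The vector $e$ has a constant value $\lambda$ on $G\cap G'$. With $N=|G\cap G'|$, it follows that $N\lambda^2>1-2\theta^2\ge1/2$. Moreover,
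$$N|\lambda|\le\Big|\sum_Ge_i\Big|+\Big|\sum_{G\setminus G'}e_i\Big|\le2\theta\sqrt{|G|}.$$
Hence $N/2\le N^2\lambda^2\le4\theta^2|A|$. ∎

### A.4 Counting routes at a suitable scale

Define
$$\Lambda=(2e^2\kappa L)^3\cdot\frac{4s}\theta,\qquad t_p=t_0\Lambda^{-p},\qquad\tau_p=\frac{t_p}{4s},\qquad p_*=\lceil\log_2H\rceil.$$
Then $\Lambda\le M^C$ and $1/t_{p_*+1}\le M^{C\ln(2H)}$. We may assume $\delta\le t_{p_*+1}$, since otherwise the theorem is trivial.

Let $W$ be an independent standard Gaussian vector in $E$. Let $\mathcal G$ be the event that the conclusion of Lemma 2 holds and that $|\langle u-u',W\rangle|\le s|u-u'|$ for all pairs of contrasts at a common node. By a union bound, $\mathbb P(\mathcal G^c)\le2n^{-2}$.

**Step 1: choosing the scale.** Suppose $\mu(I)\le\delta$. Then the greedy path of $I$ has moves $(u_l,A_{l+1})$, $0\le l<h$, leading to an internal node $A_h$ of margin at most $\delta$, where $h<H$.

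Let $u_h$ be the winner at $A_h$, and let $u_h'$ attain the margin. Moving $\mathbf Y$ perpendicularly to their tie hyperplane makes $u_h'$ a maximizer, because no other tie hyperplane of $u_h$ is closer. Hence $u_h'$ is $\delta$-plausible at $\mathbf Y$.

Call a level $l<h$ *$t$-tied* if some contrast other than $u_l$ is $t$-plausible there at $\mathbf Y$. Call it *$t$-critical* if its move exposes such a contrast. Put
$$r_p=\max\Big\{\#\{t_p\text{-critical levels}\},\ \big\lfloor\#\{t_p\text{-tied levels}\}/\kappa\big\rfloor\Big\}.$$
These are nonnegative integers with $r_0<H$, so some $p\le p_*$ satisfies $r_{p+1}\ge r_p/2$. We fix $h$, $p$ and $r=r_p$, and bound the probability of this case on $\mathcal G$. Let $q=\lceil r/2\rceil\le r_{p+1}$.

We can select $q$ levels $l<h$, each with a $t_{p+1}$-plausible contrast $u_l'\neq u_l$, so that the vectors $e_l=(u_l-u_l')/|u_l-u_l'|$ satisfy
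$$\operatorname{dist}\big(e_l,\operatorname{span}\{e_{l'}:l'>l\}\big)\ge\theta.\tag{7}$$
Here $l'$ ranges over the selected levels and $h$. If there are $q$ levels that are $t_{p+1}$-critical, use them and their exposed contrasts; all later vectors lie in $V_{A_{l+1}}$. Otherwise there are $q$ consecutive blocks of $\kappa$ levels that are $t_{p+1}$-tied, and Definition 3 supplies one level from each block.

In either case,
$$0\le\langle e_l,\mathbf Y\rangle\le t_p/\Lambda\ \text{ at the selected levels},\qquad0\le\langle e_h,\mathbf Y\rangle\le\delta.\tag{8}$$

**Step 2: lists.** Reveal $\mathbf Y'=\mathbf Y+\tau_pW$. The *list* of a node consists of the contrasts that are $t_p/2$-plausible at $\mathbf Y'$. On $\mathcal G$, each list contains all contrasts that are $t_p/4$-plausible at $\mathbf Y$, and contains only contrasts that are $t_p$-plausible at $\mathbf Y$. In particular, all lists have size at most $L$. We condition on a value of $\mathbf Y'$ with this last property, without conditioning on $\mathcal G$.

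Call a node *ambiguous* if its list has at least two members. Call a move *listed* if its contrast is in the list, and *safe* if in addition it exposes no member of the list. These notions depend only on $\mathbf Y'$.

On $\mathcal G$, the route from Step 1 has the following properties:

- all its moves are listed;
- fewer than $\kappa(r+1)$ of them are made at ambiguous nodes;
- at most $r$ of them are unsafe.

In addition, the selected levels are ambiguous, and all the contrasts appearing in (8) are listed.

**Step 3: the weight of these routes.** Give a route ending at $A_h$ the weight $|A_h|/n$, which is the probability that $I\in A_h$. At a node with rows $A$, the listed moves satisfy $\sum|G|\le L|A|$. If the node is unambiguous, they are all safe and $\sum|G|\le|A|$. There are at most $2L$ safe moves at any node, so Lemma 3 and Bonferroni's inequality give
$$\sum_{\text{safe}}|G|\le|A|+2L^2\cdot8\theta^2|A|\le(1+1/\kappa)|A|.$$

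Number the ambiguous nodes of a route in the order in which they occur. Fix an $r$-element set $J\subset[\kappa(r+1)]$ of positions at which unsafe moves are allowed. There are at most $(2e\kappa)^r$ choices of $J$.

Assign the factor $L$ to an ambiguous node whose number is in $J$, and the factor $1+1/\kappa$ to any other ambiguous node. Divide each route's weight by the product of the factors of its moves. By induction on length, the resulting quantities sum to at most one over routes of a given length. For the routes in Step 2, the product is at most $L^re^{r+1}$. Their total weight is therefore at most
$$e\,(2e^2\kappa L)^r\le e\,(2e^2\kappa L)^{2q}.$$

A *witness* consists of such a route, $q$ of its ambiguous levels, a listed competitor at each, and two distinct listed contrasts at $A_h$, all subject to (7). If $q\ge1$, then $r+1\le3q$, so there are at most $(3e\kappa)^q$ choices of levels. This bound also holds for $q=0$. There are at most $L^{q+2}$ choices of contrasts. Giving each witness the weight of its route, their total weight is at most
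$$eL^2(2e^2\kappa L)^{3q}.\tag{9}$$

**Step 4: the probability of a witness.** Given $\mathbf Y'$, the density of $\mathbf Y$ is proportional to $f(y)\exp(-|y-\mathbf Y'|^2/(2\tau_p^2))$. Since $\tau_p\le1$, it is $(\tau_p/\sqrt2)$-smooth. By Lemma 1(a), its projection onto the span of a witness's $q+1$ vectors has density at most $\tau_p^{-q-1}$.

By (7), the Gram determinant of these vectors is at least $\theta^{2q}$. The region (8) in their span thus has volume at most $(t_p/\Lambda)^q\delta\theta^{-q}$, and conditional probability at most
$$\Big(\frac{4s}{\Lambda\theta}\Big)^q\frac\delta{\tau_p}=(2e^2\kappa L)^{-3q}\frac\delta{\tau_p}.$$

The index $I$ is independent of $(\mathbf Y,\mathbf Y')$. By (9), the probability that some witness satisfies both (8) and $I\in A_h$ is at most $eL^2\delta/\tau_p$. Summing over at most $H^2(p_*+1)$ triples $(h,p,r)$ gives
$$\mathbb P(\mu(I)\le\delta)\le2n^{-2}+\frac{eH^2(p_*+1)L^2}{\tau_{p_*}}\,\delta\le2n^{-2}+M^{C\ln(2H)}\delta.\qquad∎$$

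## B Proofs of Theorem 5 and Corollary 1

We treat trees and bootstrap trees together. A *$w$-sample* has $n\ge3$ rows, formed from $n'$ iid data points by repeating each between $1$ and $w$ times in a fixed pattern.

A *$v$-thinning* is a random set $S$ of rows, independent of the data and seed, with two properties. First, $\mathbb P(i\in S)\le v$ for each $i$. Second, for some constant $c_*>0$, the variables $h_i=c_*\mathbf 1\{i\notin S\}-1$ satisfy
$$\mathbb E\Big(\sum_ia_ih_i\Big)^2\le v|a|^2\qquad\text{for all }a\in\mathbb R^n.\tag{10}$$
A uniform $k$-subset with $k\le n/2$ is a $(4k/n)$-thinning. Indeed, for $c_*=n/(n-k)$, the vector $h$ is centered and its covariance has norm $kn/((n-k)(n-1))$.

We use the Vapnik–Chervonenkis relative deviation inequality [7, Theorem 5.1]. Suppose a class of sets cuts out at most $\Gamma$ subsets from any $2n'$ points. Then, with probability at least $1-2\delta$, the empirical measure $P_{n'}$ satisfies
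$$|P_{n'}(Q)-P(Q)|\le2\sqrt{\max\{P_{n'}(Q),P(Q)\}\ln(4\Gamma/\delta)/n'}\tag{11}$$
for every $Q$ in the class. For boxes, $\Gamma\le(2n'+1)^{2d}$. Thus, with probability at least $1-1/n'$, every box satisfies
$$\max\{P_{n'}(Q),P(Q)\}\le2\min\{P_{n'}(Q),P(Q)\}+Cd\ln n/n'.\tag{12}$$

### B.1 Memory of nearly independent features

**Lemma 4.** *If $b<\infty$ and (12) holds, a $w$-sample has memory $\kappa=\lceil Cbwd\ln n\rceil$.*

*Proof.* Suppose some $\kappa$ moves and competitors violate Definition 3, with final child $G$. Consider one of them, with chosen contrast $u$ and competitor $u'$. Put $\ell=|u-u'|$ and $e=(u-u')/\ell$.

Since $u\perp V_G$ and $\langle e,u\rangle=\ell/2$, we have $\ell<2/\kappa\le1/2$. Also the cut of $u'$ separates two rows of $G$, since otherwise $e\perp V_G$.

Let $a$ be the size of the smaller side of $u$. The two values of $u$ on the node differ by at least $a^{-1/2}$. If a side of $u'$ meets the two sides of $u$ in $N_1$ and $N_2$ rows, then summing $(u_i-u_i')^2$ over that side gives
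$$\ell^2\ge\frac{N_1N_2}{a(N_1+N_2)}\ge\frac{\min\{N_1,N_2\}}{2a}.\tag{13}$$
Let $N_*$ be the larger value of $\min\{N_1,N_2\}$ over the two sides of $u'$. Then $N_*\ge1$, because the two partitions differ.

Suppose the cuts use different features. One side of $u'$ has at least half the $\Pi$-mass of the node's box. By the product structure, it contains at least a fraction $1/(2b^2)$ of the $P$-mass of each side of $u$. Applying (12) twice gives $a\le Cb^2w(N_*+d\ln n)$. Then (13) gives $\ell^2\ge c/(b^2wd\ln n)$, which contradicts $\ell<2/\kappa$.

So each of the $\kappa$ competitors uses the same feature as its chosen cut. At least $\kappa/(2d)$ of the moves share a feature $j$ and a direction; say they retain the larger values of $x_j$.

For such a move $l$, let $B_l$ be its discarded rows, and let $T_l$ be the retained rows below the competitor's threshold. Then $T_l$ contains a row of $G$. Applying (13) to the side $B_l\cup T_l$ gives $\min\{|B_l|,|T_l|\}\le a/2\le|B_l|/2$. Hence $|T_l|\le|B_l|/2$.

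For a later move $l'$ in this group, the rows of $B_{l'}$ have smaller $x_j$ than every row of $G$, so $B_{l'}\subset T_l$. The discarded sets thus halve in size each time. This forces $\kappa/(2d)\le1+\log_2n$, a contradiction. ∎

### B.2 From margins to deletions

**Lemma 5.** *Fix the seed and rows with $|y_i|\le z$. Fix a leaf whose ancestors all have margin at least $\mu>0$, and let $S$ be a $v$-thinning with $v\le1$. Put $\Theta=CdH\ln^3n$. Except with probability at most*
$$\Theta\sqrt v+\min\{1,\Theta z^2v/\mu^2\},$$
*the thinned tree has the same path to this leaf, and its prediction there changes by at most $z\sqrt v$.*

*Proof.* An *atom* is a nonempty intersection of a side of the winning cut with a side of any available cut, at one ancestor of the leaf. Define
$$\eta=\max_{\text{atoms }T}|T|^{-1/2}\max\Big\{\Big|\sum_Th_i\Big|,\ \Big|\sum_Th_iy_i/z\Big|\Big\}.$$

**Size of $\eta$.** The atoms are prefixes of at most $4dH$ ordered sets of rows. We use the dyadic argument of Rademacher and Menshov. A prefix with length in $[2^p,2^{p+1})$ is a union of at most $p+1$ dyadic blocks among the first $2^{p+1}$ positions. By Cauchy–Schwarz and (10), the largest squared sum over these prefixes has expectation at most $(p+1)^22^{p+1}v$. Dividing by $2^p$ and summing gives
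$$\mathbb E\eta^2\le CdHv\ln^3n.\tag{14}$$

**Winners survive if $\eta\le\min\{1/2,\mu/(40z)\}$.** Fix an ancestor, its winner and a competitor. Give row $i$ the weight $w_i(\lambda)=1+\lambda h_i\ge0$, for $0\le\lambda\le1$. Each atom $T$ then has total weight between $|T|/2$ and $3|T|/2$.

Let $u$ and $u'$ now denote the two contrasts renormalized to have weighted sum zero and weighted norm one. Put $g=\sum w_iu_iy_i$ and $g'=\sum w_iu_i'y_i$, and let $\bar y$ be the weighted mean in the node. Direct differentiation gives
$$\frac{\partial g}{\partial w_i}=u_i(y_i-\bar y)-\frac12gu_i^2.$$
Thus $\Phi=g-g'$ satisfies
$$\frac{d\Phi}{d\lambda}=\sum_ih_i(u_i-u_i')(y_i-\gamma_i)-\frac\Phi2\sum_ih_iu_iu_i',\qquad\gamma_i=\bar y+\frac{gu_i+g'u_i'}2.$$
Here $\gamma_i$ is the average of two weighted child means. It lies in $[-z,z]$ and is constant on each of the at most four atoms. Writing $|\cdot|_\lambda$ for the weighted norm, Cauchy–Schwarz gives
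$$\Big|\frac{d\Phi}{d\lambda}\Big|\le4\sqrt2\,z\eta\,|u-u'|_\lambda+\eta|\Phi|.\tag{15}$$

Let $\rho_\lambda$ be the weighted inner product of $u$ and $u'$, so that $|u-u'|_\lambda^2=2(1-\rho_\lambda)$. If $G$ and $G'$ are their positive sides, then
$$1-\rho_\lambda^2=\frac{\min_{a,a'}|\mathbf 1_G-a-a'\mathbf 1_{G'}|_\lambda^2}{\min_a|\mathbf 1_G-a|_\lambda^2}\le3(1-\rho_0^2)\le6(1-\rho_0).$$
If $1-\rho_0<1/6$, then $\rho_\lambda$ never vanishes. It stays positive, and $1-\rho_\lambda\le6(1-\rho_0)$. Otherwise $1-\rho_\lambda\le2\le12(1-\rho_0)$. In both cases $|u-u'|_\lambda\le\sqrt{12}\,\ell$, where $\ell$ is the distance at $\lambda=0$.

Now (15) gives $|d\Phi/d\lambda|\le20z\eta\ell+|\Phi|/2$. While $\Phi$ is positive, the derivative of $e^{\lambda/2}\Phi$ is at least $-33z\eta\ell>-\mu\ell$. Since $\Phi(0)\ge\mu\ell$, we obtain $\Phi(1)>0$.

At $\lambda=1$, the weighted criteria equal $\sqrt{c_*}$ times those of the thinned node. Every cut of the thinned node is the restriction of an original cut along the same feature. No atom is deleted entirely, so no other partition has merged with the winner. The same partition therefore wins, and the tie rule chooses the same feature.

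**Thresholds and stopping.** At each ancestor, mark one row attaining each of the two feature values adjacent to the threshold. Also mark $n_0+1$ rows of the last ancestor. If no marked row is deleted, the thresholds are unchanged and no ancestor becomes a leaf. This fails with probability at most $(2H+n_0+1)v$. The leaf itself remains a leaf. Markov's inequality and (14) now give the assertion about the path.

**The leaf mean.** Suppose the leaf has $N$ rows and mean $\bar y$. If $N\le v^{-1/2}$, it loses a row with probability at most $\sqrt v$. Otherwise its mean changes by
$$\frac{\sum h_i(y_i-\bar y)}{N+\sum h_i},$$
with sums over the leaf. By (10), the denominator is less than $N/2$ with probability at most $4v/N$. The numerator exceeds $zN\sqrt v/2$ in absolute value with probability at most $4/N$. These sum to at most $8\sqrt v$. ∎

### B.3 Proof of Theorem 5

Consider a $w$-sample and a $v$-thinning with $1/n\le v\le1$. Say that $X$ is *disturbed* if its path changes or its prediction changes by more than $z\sqrt v$.

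Condition on the seed and on features satisfying (12). Let $E$ be the space of vectors that are constant on copies of the same data point. In the natural orthonormal basis of $E$, the coordinates of $\mathbf Y$ are independent responses multiplied by square roots of their multiplicities. Thus $\mathbf Y$ has a $\sigma$-smooth density on $E$. By Lemma 4, Theorem 4 applies with some $\kappa\le\min\{H,Cbwd\ln n\}$.

Every leaf contains a row. By (12), a leaf with box $Q$ and rows $A$ therefore satisfies
$$P(Q)\le Cwd\ln n\cdot|A|/n.$$
So the average of Lemma 5 over the test point is at most $Cwd\ln n$ times its average over a uniform row $I$.

If $K_0$ denotes the coefficient of $\delta$ in Theorem 4, then for every $a>0$,
$$\mathbb E\min\{1,a^2/\mu(I)^2\}=\int_0^1\mathbb P\big(\mu(I)<a/\sqrt t\big)\,dt\le2K_0a/\sigma+2n^{-2}.$$
Take $a=z\sqrt{\Theta v}$. The probability that (12) fails is at most $w/n\le w\sqrt v$. Absorbing powers of $H$, $w$, $d$ and $\ln n$, we obtain
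$$\mathbb P\big(X\text{ is disturbed},\ \max_i|Y_i|\le z\big)\le\big(2\min\{H,b\}wd\ln n\big)^{C\ln(2H)}\frac z\sigma\sqrt v.\tag{16}$$
This is trivially true for $v>1$ as well.

By exchangeability, the set $S$ in Theorem 5 may be taken uniformly at random. The theorem is (16) with $w=1$ and $v=4k/n$. ∎

### B.4 Proof of Corollary 1

Again take $S$ uniformly at random. For each tree, draw an infinite iid uniform sequence in $[n]$. Let the original bag $r$ be its first $n$ terms, and let the new bag $r'$ be its first $n-k$ terms outside $S$. Use the same seed for both trees. Let $r''$ be $r$ with the terms in $S$ removed. Except with probability $C/n$, all multiplicities are at most $w=C\ln n$.

Given $r$, the passage to $r''$ is a $(4wk/n)$-thinning. This follows by summing coefficients over copies in (10) and applying Cauchy–Schwarz.

Now condition on $S$ and the length of $r''$. The bags $r'$ and $r''$ are initial segments of one iid uniform sequence in $[n]\setminus S$. The longer has length $N\in[n/2,n]$. In distribution, the shorter is obtained by deleting a uniform set of $k'$ rows, where $k'$ is the difference in lengths. If $1\le k'\le N/2$, this is a $(4k'/N)$-thinning. If $k'>N/2$, then (16) with $v=4k'/N$ is trivial. Since the length of $r''$ is $\operatorname{Bin}(n,1-k/n)$, we have $\mathbb Ek'\le\sqrt k\le k$.

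Apply (16) to both comparisons. On $\{Z_{(n)}\le z\}$, any two tree predictions differ by at most $2z$. Hence the expected difference between the trees on $r$ and $r'$, restricted to that event, is at most $K(z^2/\sigma)\sqrt{k/n}$. Average over the $B$ trees and apply Markov's inequality. ∎

## C Proof of Theorem 6

Let $u_j$ be the root contrast that is positive where feature $j$ equals one, and put $e=u_1-u_2$. Call a point *discordant* if its two features differ. For large $n$ and a large constant $C$, the following hold together with probability at least $1/4$:

- all four cell counts are within $C\sqrt n$ of $n/4$;
- at least half the rows in $S$ are discordant;
- at least a quarter of the remaining rows are discordant.

Condition on such features. Then $|e_i|\ge n^{-1/2}$ on discordant rows, and each $\langle u_j,\mathbf Y\rangle$ has mean $\sqrt n/2+O(1)$.

Write $\langle e,\mathbf Y\rangle=U+\zeta$, where $\zeta$ is the contribution of the noise in $S$. The variable $U$ is Gaussian, with bounded mean and variance in $[1/8,4]$. The variable $\zeta$ is centered Gaussian with variance at least $k/(2n)$, and is independent of $(U,\mathsf T^{-S})$.

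With probability at least $c\sqrt{k/n}$, we have $|U|\le\sqrt{k/(2n)}$. On this event, each sign of $U+\zeta$ has conditional probability at least $\mathbb P(N(0,1)>1)$. So with probability at least $c\sqrt{k/n}$, the sign favors the feature that $\mathsf T^{-S}$ does not use.

Outside an event of exponentially small probability, all candidate child means in both samples are within $1/8$ of their population values $1/2$ and $3/2$. The two contrast statistics are then positive, so the sign of $\langle e,\mathbf Y\rangle$ determines the split. Trees using different features then differ by at least $3/4$ at a discordant test point, which has probability $1/2$. ∎

## D Proof of Theorem 7

We first verify (3), taking $S$ uniformly at random. Suppose the first $H$ levels of the path of $X$ are unchanged and the node reached contains no deleted row. That node then has the same address and rows in both trees, so the subtrees and predictions coincide. Given $D$, $\xi$ and $X$, it contains a deleted row with probability at most $\min\{1,kN_H(X)/n\}$. This proves (3).

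In the rest of this section, constants may depend on the distribution. Call a box *$\gamma$-good* if it has a feature with the following property: whenever this feature is offered, each child receives at least a fraction $\gamma$ of the rows.

Suppose all boxes with more than $N_*\ge n_0$ rows are $\gamma$-good. Continuous marginals ensure that such nodes are split. At each level on the path of $X$, the required feature is offered with conditional probability at least $1/d$. Therefore
$$\mathbb P\big(N_H(X)>N_*\mid D,X\big)\le\mathbb P\big(\operatorname{Bin}(H,1/d)<\gamma^{-1}\ln(n/N_*)\big).\tag{17}$$

**Part (a).** Fix $\rho\in(0,1)$. For a split of $Q$ into $Q'$ and $Q''$, put
$$\Psi=\big|P(Q'')\,\mathbb E[Y;X\in Q']-P(Q')\,\mathbb E[Y;X\in Q'']\big|.$$
Parametrize endpoints by their marginal distribution functions. The maximum of $\Psi$ over splits is then a continuous function on a compact set of boxes, and it is positive when $P(Q)>0$. It is thus at least some $g>0$ whenever $P(Q)\ge\rho/2$.

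By the uniform law of large numbers for boxes, with probability tending to one, each box with more than $\rho n$ rows has a split with empirical value $\Psi_n\ge g/2$. The absolute contrast statistic of that split is
$$\frac{\sqrt n\,\Psi_n}{\sqrt{P_n(Q)P_n(Q')P_n(Q'')}}\ge\frac{g\sqrt n}2.$$

If instead a cut has a side $G$ containing at most a fraction $\gamma$ of its node, then
$$|\langle u,\mathbf Y\rangle|\le\Big(\sum_GY_i^2\Big)^{1/2}+\sqrt\gamma\,|\mathbf Y|.$$
Since $\mathbb EY^2<\infty$, a small enough $\gamma$ makes this less than $g\sqrt n/4$ for all such cuts, with probability tending to one. So all these boxes are $\gamma$-good.

By (17),
$$\limsup_{n\to\infty}\mathbb EN_H(X)/n\le\rho+\mathbb P\big(\operatorname{Bin}(H,1/d)<\gamma^{-1}\ln(1/\rho)\big).$$
For fixed $H$ and $k$, the choice $z=n^a$ with $1/p<a<1/2$ gives $\nu\to0$. In (3), let $n\to\infty$, then $H\to\infty$, and then $\rho\to0$.

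**Part (b).** Apply (11) to boxes and their intersections with the sets $\{m>t\}$, for which $\Gamma\le(2n+1)^{2d+1}$. A sub-Gaussian union bound also shows that the noise contributes at most $C\sqrt{\ln n}$ to every contrast statistic of every box. Both statements hold with probability at least $1-C/n$.

Take a box $Q$ with $N>\sqrt n\ln n$ rows. By (12) and (4),
$$N\Delta(Q)\ge cN^2/n\ge c\ln^2n.$$
The noise contribution is therefore $o(\sqrt{N\Delta(Q)})$, uniformly over these boxes.

Choose a split with population gain at least $\Delta(Q)/2$. By (4), each side has conditional probability at least $a_0/2$. By (11), the empirical masses of the sides have relative error $o(1)$. The empirical distribution function of $m(X)$ on each side is also uniformly within $o(1)$ of its population version. The corresponding means thus have error $o(1)\operatorname{osc}(Q)$.

Since $\operatorname{osc}(Q)^2\le\Delta(Q)/a_0$, the signal contributes at least $\frac12\sqrt{N\Delta(Q)}$ to this split's absolute contrast statistic for large $n$. A cut with a side of at most $\gamma N$ rows has signal contribution at most $\sqrt{\gamma N}\operatorname{osc}(Q)$. For $\gamma=a_0/16$, this is at most $\frac14\sqrt{N\Delta(Q)}$. Hence $Q$ is $\gamma$-good.

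Take $H=\lceil C\ln n\rceil$ in (17). This gives $\mathbb EN_H(X)\le\sqrt n\ln n+C$. For this depth $K=\exp(O((\ln\ln n)^2))$, and we may take $z=C\sqrt{\ln n}$. Substitution in (3) proves the claim. ∎

## E Proof of Theorem 8

Let $F$ be the distribution function of $|Y-\mathsf T(X)|$ given $(D,\xi)$. By Lemma 1(a), it is Lipschitz with constant $1/\sigma$.

Fix $S$ with $|S|=k$. Let $F_S$ be the corresponding distribution function for $\mathsf T^{-S}$. Stability at $(n,k)$ gives
$$\mathbb E\|F_S-F\|_\infty\le\varepsilon/\sigma+\nu.$$

Let $\hat F_S$ be the empirical distribution function of $|Y_i-\mathsf T^{-S}(X_i)|$, $i\in S$. Given the other rows and the seed, these variables are iid with distribution function $F_S$. The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that $\mathbb P(\|\hat F_S-F_S\|_\infty>t)\le2e^{-2kt^2}$. Integrating it gives
$$\mathbb E\|\hat F_S-F\|_\infty\le2/\sqrt k+\varepsilon/\sigma+\nu.\tag{18}$$
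Averaging over folds gives the same bound for the empirical distribution function of all cross-validation residuals.

For the jackknife, apply stability at $(n-1,k-1)$ with $X_i$ as the test point, for each $i\in S$. It shows that $R_i$ and $|Y_i-\mathsf T^{-S}(X_i)|$ differ by more than $\varepsilon$ with probability at most $\nu$. Replacing the latter residuals by $R_i$ in (18) therefore adds at most $\varepsilon/\sigma+\nu$. Averaging over all $k$-subsets, the empirical distribution function $\hat F$ of $R_1,\dots,R_n$ satisfies
$$\mathbb E\|\hat F-F\|_\infty\le2/\sqrt k+2(\varepsilon/\sigma+\nu).$$

For either method, if $q_\alpha<\infty$, then $\hat F(q_\alpha)\ge1-\alpha$ and $\hat F(q_\alpha-)\le1-\alpha+1/n$. Since $F$ is continuous and $\operatorname{cov}(\alpha)=F(q_\alpha)$,
$$|\operatorname{cov}(\alpha)-(1-\alpha)|\le\|\hat F-F\|_\infty+1/n.$$
If $q_\alpha=\infty$, then $\alpha<1/(n+1)$ and the same inequality holds. Taking the supremum over $\alpha$ and then expectations completes the proof. ∎
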